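# AdaDelta: Maximum-Margin Convergence on Separable Data at Any Learning Rate, for Small ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence of AdaDelta in direction to the maximum-margin solution is known for a continuous flow that models the algorithm. We prove it for the discrete full-batch algorithm, for linear classifiers on separable data with the exponential, the logistic or a similar loss. The learning rate η and the initialisation are arbitrary. We require only that η²ε, where ε is the stability constant, is below a problem-dependent constant, and that η times the initial loss is at most a fixed negative power of η²ε. This includes learning rates at which gradient descent diverges.

A polynomial restriction of this kind is necessary: when a larger power is allowed, AdaDelta can diverge under the exponential loss on four well-separated points. We also extend the convergence result, for limit directions, to two-layer networks with smoothed leaky ReLU activation and fixed outer weights on linearly separable data.

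## Contents

1. AdaDelta algorithm
2. Rescaled formulation of AdaDelta
3. Maximum-margin convergence
4. Divergence from a large initial loss

## 1 AdaDelta algorithm

AdaDelta [1] multiplies each component of the gradient by a conditioner built from two moving averages. We study its full-batch form, with learning rate $\eta>0$, stability constant $\varepsilon>0$ and decay $\rho\in(0,1)$. Vector operations are elementwise, except for the inner product $x\cdot y$.

**Algorithm 1** (AdaDelta on $\mathcal L:\mathbb R^p\to\mathbb R$). Given $\theta_0$, put $D_{-1}=G_{-1}=0$, and for $t=0,1,\dots$ compute

$$
\begin{aligned}
G_t&=\rho G_{t-1}+(1-\rho)\nabla\mathcal L(\theta_t)^2, &
h_t&=\sqrt{(\varepsilon+D_{t-1})/(\varepsilon+G_t)},\\
D_t&=\rho D_{t-1}+(1-\rho)h_t^2\,\nabla\mathcal L(\theta_t)^2,\qquad &
\theta_{t+1}&=\theta_t-\eta\, h_t\odot\nabla\mathcal L(\theta_t).
\end{aligned}
$$

Semler [2] showed that a continuous AdaDelta flow maximises the margin of a linear classifier under the exponential loss. Englert, Lazić and Semler [3] extended this to flows on definable homogeneous networks that have reached perfect training accuracy. These are the closest earlier results. A flow cannot overshoot, so results about flows do not determine which learning rates work in Algorithm 1.

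For RMSProp and Adam there are discrete margin results with learning rates that are bounded above [4, 5] or decay [6]. For discrete AdaDelta, local convergence is known under a stability condition [7]. Gradient descent maximises the margin at every learning rate under the logistic loss, but can diverge under the exponential loss [8].

Our main result is Theorem 9. Take linearly separable data of norm at most $R$, with the exponential or logistic loss, and suppose that

$$
\delta:=\eta^2R^2\varepsilon\le\delta_0
\qquad\text{and}\qquad
\eta R^2\mathcal L(\theta_0)\le\delta^{-(1-\rho)/(12\rho)}. \tag{1}
$$

Here $\delta_0>0$ does not depend on $\eta$ or $\varepsilon$. Then $\theta_t=\hat w\log t+O(\log\log t)$, where $\hat w$ is the hard-margin SVM solution.

Condition (1) holds for every $\eta$ if $\varepsilon$ is small enough, and for every $\varepsilon$ if $\eta$ is small enough. A small $\varepsilon$ does not reduce the eventual learning rate, because $h_t\to(1,\dots,1)$. Theorem 11 shows that the exponent $(1-\rho)/(12\rho)$ cannot be replaced by $26/\rho$. In particular, the unconditional conclusion for the flow is false for the algorithm.

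We do not optimise $\delta_0$ or determine the best exponent. Corollary 10 treats a class of two-layer networks, but we do not cover the general homogeneous networks of [3].

## 2 Rescaled formulation of AdaDelta

We first remove $\eta$ from the recursion. For $R>0$, put

$$
\varphi_t=R\theta_t,\qquad F(\varphi)=\eta R^2\mathcal L(\varphi/R),\qquad \delta=\eta^2R^2\varepsilon .
$$

Write $F_t=F(\varphi_t)$, $g_t=\nabla F(\varphi_t)$, $u_t=\eta^2R^2(\varepsilon+D_t)$ and $v_t=\eta^2R^2(\varepsilon+G_t)$. Then $u_{-1}=v_{-1}=\delta$, and Algorithm 1 becomes

$$
\begin{aligned}
v_t&=\rho v_{t-1}+(1-\rho)(\delta+g_t^2), & h_t&=\sqrt{u_{t-1}/v_t},\qquad a_t=h_tg_t,\\
u_t&=\rho u_{t-1}+(1-\rho)(\delta+a_t^2),\qquad & \varphi_{t+1}&=\varphi_t-a_t .
\end{aligned}
$$

In particular $u_t,v_t\ge\delta$. Let $s_t=g_t^2/v_t$, so that $s_t\le1/(1-\rho)$ and $a_t^2=s_tu_{t-1}$. Substitution gives

$$
u_t=\big(\rho+(1-\rho)s_t\big)u_{t-1}+(1-\rho)\delta, \tag{2}
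$$

and hence

$$
u_t\le(1+\rho)u_{t-1}+(1-\rho)\delta\le 2u_{t-1}. \tag{3}
$$

Now let $q_t=v_{t-1}/v_t$. Inserting $(1-\rho)g_t^2=v_t-\rho v_{t-1}-(1-\rho)\delta$ into (2) gives

$$
u_t=(1+\rho-\rho q_t)\,u_{t-1}+(1-\rho)\delta\,(1-h_t^2). \tag{4}
$$

This is the discrete counterpart of the differential equation for $h^2$ in [2, Lemma 4]. In the flow, $u/v$ moves monotonically towards 1. In the algorithm the numerator of $h_t$ lags by one step, and that monotonicity is lost. However, $1+\rho-\rho q$ is the tangent to $q^{-\rho}$ at $q=1$, which suggests tracking $u/v^\rho$ instead.

**Definition 1** (Effective stability term). *The effective stability term is the vector*

$$W_t=\big(u_t/v_t^{\rho}\big)^{1/(1-\rho)},\qquad t\ge-1 .$$

Every component of $W_{-1}$ equals $\delta$.

## 3 Maximum-margin convergence

Most of the proof uses only the following properties of the loss, and does not need convexity. Conditions of this type, and the Taylor bound (5) below, are used for RMSProp and Adam in [9].

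**Assumption 2** (Regular loss). *The function $\mathcal L:\mathbb R^p\to(0,\infty)$ is $C^2$, and there are $R>0$ and $\gamma\in(0,1]$ such that:*

1. *$\|\nabla\mathcal L\|\le R\mathcal L$ and $\|\nabla^2\mathcal L\|\le R^2\mathcal L$ everywhere;*
2. *$\|\nabla\mathcal L\|_\infty\ge\gamma R\mathcal L$ wherever $\mathcal L\le2\mathcal L(\theta_0)$.*

**Assumption 3** (Linear classification). *We have $\mathcal L(\theta)=\sum_{n=1}^N\ell(x_n\cdot\theta)$, with the labels absorbed into the $x_n$, and:*

1. *The data are separable, so $\hat w=\arg\min\{\|w\|^2: x_n\cdot w\ge1\text{ for all }n\}$ exists.*
2. *$\ell$ is positive, convex and $C^2$, and tends to $0$ at $+\infty$. For some $B$, we have $0<-\ell'\le B\ell$ and $\ell''\le B^2\ell$.*
3. *For some $\nu>0$ and all large $z$, $|e^z\ell'(z)+1|\le e^{-\nu z}$.*

The exponential and logistic losses qualify with $B=1$.

Assumption 3 implies Assumption 2. Part 1 holds for any $R\ge B\max_n\|x_n\|$. For part 2, let $b$ be the infimum of $-\ell'/\ell$ on the half-line $\{\ell\le2\mathcal L(\theta_0)\}$. It is positive because the ratio tends to 1 at $+\infty$. On the sublevel set,

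$$\|\hat w\|_1\|\nabla\mathcal L\|_\infty\ge-\hat w\cdot\nabla\mathcal L\ge b\mathcal L,$$

so we can take $\gamma=b/(R\|\hat w\|_1)$. For the exponential loss $b=1$, and for the logistic loss $b\ge1/(1+2\mathcal L(\theta_0))$.

We will reduce the late behaviour of AdaDelta to the following result.

**Theorem 4** (Theorems 3 and 5 of Soudry et al. [10]). *Let the data be separable, with data matrix $X$. Let $\ell$ be positive and decrease to zero. Suppose that $\ell'$ is negative and $\beta$-Lipschitz, that $\limsup_{z\to-\infty}\ell'(z)<0$, and that part 3 of Assumption 3 holds. Then gradient descent with $\eta<2/(\beta\|X\|^2)$, from any starting point, satisfies*

$$
w_t=\hat w\log t+O(\log\log t),\qquad
\frac1{\|\hat w\|}-\min_n\frac{x_n\cdot w_t}{\|w_t\|}=O\Big(\frac1{\log t}\Big).
$$

*Outside a null set of degenerate datasets, the $O(\log\log t)$ term is bounded.*

The reduction has four steps:

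- Show that $W_t$ grows slowly, so that a component with a large conditioner can only take a small step.
- Deduce that overshooting costs almost nothing over a long initial period.
- Show that the loss becomes small before this period ends.
- Show that from then on AdaDelta is a summable perturbation of gradient descent.

Put $k=2\rho/(1-\rho)$. In Lemmas 5–7 and Theorem 8, $c$ and $C$ denote positive constants that depend only on $\rho,p,\gamma$ and may change from line to line.

**Lemma 5** (A large conditioner forces a small step). *For any sequence of gradients, the following hold in every component:*

- *(a) $W_t\le W_{t-1}+C\delta$ and $W_t\le\max\{W_{t-1},Cv_t\}$;*
- *(b) $h_t^2\le2(W_{t-1}/v_t)^{1-\rho}$ and $a_t^2\le Cv_t^\rho W_{t-1}^{1-\rho}$;*
- *(c) $a_t^2\le\kappa\,a_tg_t+C\kappa^{-k}W_{t-1}$ for every $\kappa>0$.*

*Proof.* (a) By convexity, $1+\rho-\rho q\le q^{-\rho}$. Dividing (4) by $v_t^\rho$ therefore gives

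$$W_t^{1-\rho}\le W_{t-1}^{1-\rho}+(1-\rho)\delta(1-h_t^2)v_t^{-\rho}.$$

If $h_t\ge1$, then $W_t\le W_{t-1}$. If $h_t<1$, then (3) gives $u_t\le2u_{t-1}<2v_t$, so $W_t\le2^{1/(1-\rho)}v_t$. Convexity of $x\mapsto x^{1/(1-\rho)}$ then yields

$$
W_t-W_{t-1}\le\frac{W_t^\rho}{1-\rho}\big(W_t^{1-\rho}-W_{t-1}^{1-\rho}\big)\le\delta\,(W_t/v_t)^\rho\le C\delta .
$$

(b) Since $v_{t-1}\le v_t/\rho$ and $\rho^{-\rho}\le2$, we have

$$u_{t-1}=v_{t-1}^\rho W_{t-1}^{1-\rho}\le2v_t^\rho W_{t-1}^{1-\rho}.$$

Now use $h_t^2=u_{t-1}/v_t$ and $a_t^2\le u_{t-1}/(1-\rho)$.

(c) If $h_t\le\kappa$, then $a_t^2\le\kappa a_tg_t$. Otherwise the first bound in (b) gives $v_t\le C\kappa^{-2/(1-\rho)}W_{t-1}$, and the second then gives $a_t^2\le C\kappa^{-k}W_{t-1}$. □

For the next two lemmas, suppose that Assumption 2 and condition (1) hold, with $\delta_0=\delta_0(\rho,p,\gamma)<1$ sufficiently small. Set

$$\Lambda=\delta^{-1/(6k)},\qquad K=\lceil\delta^{-1/5}\rceil,\qquad T=\lceil\delta^{-0.41}\rceil .$$

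The second part of (1) says that $F_0\le\Lambda$. In the rescaled variables, $\|\nabla F\|\le F$ and $\|\nabla^2F\|\le F$ everywhere, and $\|\nabla F\|_\infty\ge\gamma F$ wherever $F\le2F_0$.

In particular $\log F$ is 1-Lipschitz, so $F$ at most doubles along a path of length $1/2$. Taylor's theorem gives

$$
\|a_t\|\le\tfrac12\quad\Longrightarrow\quad F_{t+1}\le F_t-a_t\cdot g_t+F_t\|a_t\|^2. \tag{5}
$$

We measure progress by the nonnegative quantity

$$E_t=\frac{a_t\cdot g_t}{2F_t}+\|a_t\|^2 .$$

**Lemma 6** (Overshooting is negligible up to time $T$). *For all $t\le T$,*

$$F_t\le2F_0\exp\Big(-\sum_{j<t}E_j\Big).$$

*Proof.* The case $t=0$ is clear. Suppose that the bound holds up to some $t<T$, and let $j\le t$. Then $F_j\le2\Lambda$ and $v_j\le\delta+4\Lambda^2$. Lemma 5(a) gives $W_{j-1}\le C\delta T$, so by Lemma 5(b),

$$\|a_j\|^2\le C(\Lambda^k\delta T)^{1-\rho}\le\tfrac14 .$$

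Apply Lemma 5(c) with $\kappa=1/(4F_j)$ and sum over the components:

$$2\|a_j\|^2\le\frac{a_j\cdot g_j}{2F_j}+C\Lambda^k\delta T .$$

Together with (5), this gives $F_{j+1}/F_j\le1-E_j+C\Lambda^k\delta T$. Take logarithms and sum over $j\le t$. The total error is at most

$$C\Lambda^k\delta T^2\le C\delta^{1-1/6-0.82}=C\delta^{1/75}\le\log2,$$

which proves the bound at $t+1$. □

Steps of size $\sqrt\delta$ would need about $\delta^{-1/2}$ iterations to reduce the loss, which is more than $T$. The next lemma gains the missing speed from the numerator of the conditioner, which accumulates whenever the gradient is nearly constant.

**Lemma 7** (Every window makes progress). *If $m+4K\le T$ and $F_m>\delta^{1/3}$, then*

$$\sum_{t=m}^{m+4K-1}E_t\ge c/K .$$

*Proof.* Unmarked sums run over this window. Put $\beta=\gamma(1-\rho)/100$. If $\sum\|a_t\|^2\ge\beta^2/(4K)$, we are done.

Otherwise $\sum\|a_t\|\le\beta$ by Cauchy–Schwarz. Hence $F\le2F_m$ along the polygonal path through these iterates, and $\sum\|g_{t+1}-g_t\|\le2\beta F_m$.

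By Lemma 6 and Assumption 2, some component of $g_m$ has magnitude $\Gamma\ge\gamma F_m$. We work in that component from now on. Throughout the window,

$$
\Gamma/2\le|g_t|\le3\Gamma/2,\qquad \sum|g_{t+1}^2-g_t^2|\le0.06\,(1-\rho)\Gamma^2 .
$$

The quantity $d_t=v_t-\delta-g_t^2$ satisfies $d_t=\rho(d_{t-1}+g_{t-1}^2-g_t^2)$ and $|d_m|\le4\Lambda^2$. On the second half $J=\{m+2K,\dots,m+4K-1\}$ of the window, we therefore have

$$\sum_{t\in J}|d_t|\le\frac{4\Lambda^2\rho^{2K}}{1-\rho}+0.06\,\Gamma^2 .$$

Also $(1-s_t)_+\le4(\delta+|d_t|)/\Gamma^2$ and $\Gamma^2\ge\gamma^2\delta^{2/3}$. It follows that

$$
\sum_{t\in J}(1-s_t)_+\le0.24+C\delta^{-2/3}\big(K\delta+\Lambda^2\rho^{2K}\big)\le\tfrac12 .
$$

The last inequality holds because $K\delta=O(\delta^{4/5})$ and $\rho^{2K}$ decays faster than any power of $\delta$.

The multiplier of $u_{t-1}$ in (2) is at least $1-(1-s_t)_+$. So every product of consecutive multipliers within $J$ is at least $1/2$. Unrolling (2) shows that $u_{t-1}\ge(1-\rho)\delta K/2$ for the last $K$ indices $t$ of $J$. For these indices $s_t\ge1/2$, so

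$$a_tg_t=|g_t|\sqrt{s_tu_{t-1}}\ge cF_m\sqrt{\delta K}.$$

The other components contribute nonnegatively to $a_t\cdot g_t$, and $F_t\le2F_m$. Hence $\sum E_t\ge cK^{3/2}\sqrt\delta\ge c/K$. □

**Theorem 8** (The loss tends to zero and the conditioner tends to 1). *There are $\delta_0,c>0$, depending only on $\rho,p,\gamma$, such that Assumption 2 and condition (1) imply the following. For all $t$,*

$$
F_t\le2F_0\qquad\text{and}\qquad F_t\le\max\big\{3F_0\,e^{-c\delta^{2/5}t},\ \delta^{1/3}\big\}.
$$

*Moreover, $\sum_t\|h_t-1\|_\infty<\infty$, and $\mathcal L(\theta_t)=\Theta(1/t)$ as $t\to\infty$.*

*Proof.* Let $T_1$ be the first time at which $F_t\le\delta^{1/3}$. For $t\le T$ with $t<T_1$, apply Lemma 7 to $\lfloor t/(4K)\rfloor$ consecutive windows. Lemma 6 then gives

$$F_t\le3F_0e^{-c\delta^{2/5}t}.$$

At $t=T$ the right side is at most $3\Lambda\exp(-c\delta^{-0.01})<\delta^{1/3}$. Thus $T_1\le T$.

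We next show by induction that

$$
F_{t+1}\le F_t-\tfrac12a_t\cdot g_t\qquad\text{for all }t\ge T_1. \tag{6}
$$

Suppose that $F_j\le\delta^{1/3}$ for $T_1\le j\le t$. For $j\le2T$, the first bound of Lemma 5(a) gives $W_j\le C\delta^{0.59}$. For $2T<j\le t$, we have

$$v_j\le\delta+\delta^{2/3}+4\Lambda^2\rho^T\le2\delta^{2/3}.$$

The second bound of Lemma 5(a) now gives $W_{t-1}\le\delta^{1/2}$. By Lemma 5(b), $\|h_t\|_\infty\le2\delta^{-1/4}$, and so

$$\|h_t\|_\infty F_t\le2\delta^{1/12}\le\tfrac12 .$$

Hence $\|a_t\|\le\frac12$ and $F_t\|a_t\|^2\le\frac12a_t\cdot g_t$. Now (5) gives (6), and both bounds on $F_t$ follow.

For $t\ge T_1$, every component of $h_t$ lies between $\sqrt{\delta/(5\Lambda^2)}$ and $2\delta^{-1/4}$. Summing (6) therefore shows that $\sum\|g_t\|^2$ and $\sum\|a_t\|^2$ are finite. The moving averages $v_t-\delta$ and $u_t-\delta$ are then summable too, and so is

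$$|h_t-1|\le|h_t^2-1|\le|u_{t-1}-v_t|/\delta .$$

Finally, for large $t$ all components of $h_t$ lie in $[1/2,2]$, so

$$F_te^{-2F_t}\le F_{t+1}\le F_t-\gamma^2F_t^2/4 .$$

Thus the increments of $1/F_t$ eventually lie between two positive constants. □

**Theorem 9** (AdaDelta converges in direction to the maximum-margin solution). *Suppose that Assumption 3 and condition (1) hold, with $R,\gamma$ as specified after Assumption 3 and $\delta_0=\delta_0(\rho,p,\gamma)$ from Theorem 8. Then the conclusions of Theorem 8 hold, and*

$$
\theta_t=\hat w\log t+O(\log\log t),\qquad
\frac1{\|\hat w\|}-\min_n\frac{x_n\cdot\theta_t}{\|\theta_t\|}=O\Big(\frac1{\log t}\Big).
$$

*For almost every dataset, $\theta_t-\hat w\log t$ is bounded. In particular, for every $\eta>0$, $\rho\in(0,1)$ and $\theta_0$, we have $\theta_t/\|\theta_t\|\to\hat w/\|\hat w\|$ for all sufficiently small $\varepsilon>0$.*

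*Proof.* Choose $z_0$ so large that $\beta=B^2\ell(z_0)$ satisfies $\eta\beta\|X\|^2\le1$. Let $\tilde\ell$ equal $\ell$ on $[z_0,\infty)$, and continue it to the left by its tangent line at $z_0$. Then $\tilde\ell$ and $\eta$ satisfy the hypotheses of Theorem 4.

The corresponding loss $\tilde{\mathcal L}$ is convex with a $(1/\eta)$-Lipschitz gradient. So the map $\theta\mapsto\theta-\eta\nabla\tilde{\mathcal L}(\theta)$ is nonexpansive.

By Theorem 8, there is a time $t_0$ from which all $x_n\cdot\theta_t$ exceed $z_0$. From then on, $\nabla\tilde{\mathcal L}(\theta_t)=\nabla\mathcal L(\theta_t)$. Let $w_j$ be gradient descent on $\tilde{\mathcal L}$ with learning rate $\eta$ and $w_0=\theta_{t_0}$. Nonexpansiveness gives

$$
\sup_j\|\theta_{t_0+j}-w_j\|\le\eta\sum_{t\ge t_0}\|h_t-1\|_\infty\|\nabla\mathcal L(\theta_t)\|<\infty .
$$

A bounded perturbation preserves the expansion in Theorem 4, and changes the normalised margin by $O(1/\log t)$. □

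Theorem 8 also applies to some non-convex models. Let labelled data $(x_n,y_n)$, with $y_n=\pm1$, satisfy $y_n\theta_*\cdot x_n>0$ for some $\theta_*$. Fix nonzero outer weights $\omega_j$ and a slope $\alpha\in(0,1)$. For $\theta=(w_1,\dots,w_M)$, put

$$
f_n(\theta)=y_n\sum_j\omega_j\,\sigma(w_j\cdot x_n),\qquad \sigma(z)=\alpha z+(1-\alpha)\log(1+e^z).
$$

Let $f_n^\infty$ be the same network with the leaky ReLU activation $\max\{\alpha z,z\}$. Regularity of such networks was observed in [11]. The proof below adapts the margin argument of Lyu and Li [12]; see also [13] for nearly homogeneous activations.

**Corollary 10** (Two-layer networks). *The loss $\mathcal L=\sum_ne^{-f_n}$ satisfies Assumption 2 for some $R,\gamma$. Under condition (1), every limit point of $\theta_t/\|\theta_t\|$ is a positive multiple of a KKT point, in the sense of Clarke subdifferentials, of*

$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad f_n^\infty(\theta)\ge1\text{ for all }n .$$

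*Proof.* The gradients and Hessians of the $f_n$ are bounded. Since $\sigma'\ge\alpha$, the inner product of $\nabla f_n$ with $(\operatorname{sign}(\omega_j)\theta_*)_j$ is bounded below by a positive constant. This gives Assumption 2.

Define

$$m_t=-\log\mathcal L(\theta_t),\quad r_t=\|\theta_t\|,\quad \pi_{t,n}=e^{m_t-f_n(\theta_t)},\quad \psi_t=\sum_n\pi_{t,n}\nabla f_n(\theta_t).$$

Then $\theta_{t+1}-\theta_t=\eta\mathcal L(\theta_t)\,h_t\odot\psi_t$. Theorem 8 gives $m_t=\log t+O(1)$ and $r_t=O(\log t)$. Since $m_t=\min_nf_n(\theta_t)+O(1)$ and the $f_n$ are Lipschitz, in fact $r_t=\Theta(\log t)$.

The function $\sigma(z)-z\sigma'(z)$ is bounded, and $\sum_n\pi_{t,n}f_n(\theta_t)-m_t$ is the entropy of $\pi_t$. Hence $\theta_t\cdot\psi_t=m_t+O(1)$. Let $\psi_t^\perp$ be the part of $\psi_t$ orthogonal to $\theta_t$. Taylor expansion gives

$$
\begin{aligned}
\log\frac{m_{t+1}}{r_{t+1}}-\log\frac{m_t}{r_t}
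&=\eta\mathcal L(\theta_t)\Big(\frac{\|\psi_t\|^2}{m_t}-\frac{\theta_t\cdot\psi_t}{r_t^2}\Big)+O\big(t^{-2}+\|h_t-1\|_\infty\big)\\
&=\frac{\eta\mathcal L(\theta_t)}{m_t}\|\psi_t^\perp\|^2+O\Big(\frac1{t\log^2t}+\|h_t-1\|_\infty\Big).
\end{aligned}
$$

The errors are summable and $m_t/r_t$ is bounded, so $\sum_t\|\psi_t^\perp\|^2/(t\log t)<\infty$.

Let $\bar\theta$ be a limit direction. The direction moves by $O(1/(t\log t))$ per step. For any ball about $\bar\theta$, it either stays in the ball eventually, or travels from the concentric half-radius ball to the outside infinitely often. In both cases, the sum of $1/(t\log t)$ over its visits to the ball diverges. So there is a subsequence along which $\theta_t/r_t\to\bar\theta$ and $\psi_t^\perp\to0$.

Pass to a further subsequence with $\pi_t\to\pi$ and $\nabla f_n(\theta_t)\to\zeta_n$. Since $\sigma'$ increases from $\alpha$ to $1$, we have $\zeta_n\in\partial f_n^\infty(\bar\theta)$. Since $f_n-f_n^\infty$ is bounded, $m_t/r_t$ tends to $\mu=\min_nf_n^\infty(\bar\theta)>0$, and $\pi_n=0$ unless $n$ attains this minimum. In the limit, $\sum_n\pi_n\zeta_n=\mu\bar\theta$. These are the KKT conditions at $\bar\theta/\mu$, with multipliers $\pi_n/\mu^2$. □

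## 4 Divergence from a large initial loss

The bound on the initial loss in (1) is needed. By (4), a slowly increasing gradient makes $u_t$ grow like a power of $v_t$. We use this to build up large steps in two coordinates, which then start an oscillation that grows geometrically.

**Theorem 11** (A polynomial restriction is necessary). *Fix $\rho\in(0,1)$, and let $\eta,\varepsilon>0$ be such that $\eta^2\varepsilon$ is sufficiently small in terms of $\rho$. There are four points in $\mathbb R^4$ of norm at most 3, with $\|\hat w\|\le2$, and an initialisation such that, for the exponential loss,*

$$\eta\mathcal L(\theta_0)\le2(\eta^2\varepsilon)^{-25/\rho}\qquad\text{and}\qquad\mathcal L(\theta_t)\to\infty .$$

*In particular, every sufficiently late iterate misclassifies a point.*

All these instances satisfy Assumption 2 with $p=4$, $R=3$ and $\gamma=1/12$. So, whatever the choice of $\delta_0(\rho,p,\gamma)$, Theorem 9 fails if the exponent in (1) is replaced by $26/\rho$.

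*Proof.* We use the rescaling of Section 2 with $R=1$, so that $\delta=\eta^2\varepsilon$. Constants depend only on $\rho$, and $o(1)$ refers to $\delta\to0$, uniformly in time. Take

$$
x_1=(2,-1,0,0),\quad x_2=(-1,2,0,0),\quad x_3=(-\delta^2,-\delta^2,1,-2),\quad x_4=(0,0,1,1).
$$

The vector $(1,1,1,0)/(1-2\delta^2)$ is feasible for the SVM problem, so $\|\hat w\|\le2$. Define the weights $P_n(t)=\eta e^{-x_n\cdot\theta_t}$. Then

$$g_t=-\sum_nP_n(t)x_n,\qquad \log P_n(t+1)=\log P_n(t)+x_n\cdot a_t .$$

The points are linearly independent, so we may prescribe any positive initial weights. We take $P_3(0)=\delta^{-4}$ and $P_4(0)=\delta^{-25/\rho}$, and choose the other two in Step 2.

*Step 1: building up large steps.* Consider an auxiliary run in which $x_1$ and $x_2$ are left out of the gradient:

$$g=(\delta^2P_3,\ \delta^2P_3,\ -P_4-P_3,\ -P_4+2P_3).$$

Write $a_t=(b_t,b_t,-y_t,-z_t)$, where $b_t>0$, and let $U_t$ be the common value of the first two components of $u_t$. Let $\tau$ be the first time with $U_{\tau-1}\ge\delta^{-2}$. We claim that for $t<\min\{\tau,\delta^{-2/3}\}$,

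$$
\sqrt\delta/2\le y_t\le\delta^{1/7},\qquad 0.9\le z_t/y_t\le1.1 . \tag{7}
$$

Fix such a $t$, and assume (7) at all times $j<t$. At these times $b_j=O(1/\delta)$, so

$$
0.7y_j\le\log\frac{P_3(j+1)}{P_3(j)}\le1.2y_j,\qquad
1.9y_j\le\log\frac{P_4(j)}{P_4(j+1)}\le2.1y_j . \tag{8}
$$

Up to time $t$, the first component of the gradient is therefore at least $\delta^{-2}$ and increases by a factor $1+o(1)$ per step. Consequently $h_j\le1$ and $q_j\in[1/3,1]$ in this component, for $1\le j\le t$.

On $[1/3,1]$ we have $1+\rho-\rho q\ge(2-q)^\rho\ge q^{-\rho/3}$. So (3) and (4) give

$$
2\delta^{-2}\ge U_t\ge U_0\,(v_t/v_0)^{\rho/3}\ge\frac\delta2\Big(\frac{P_3(t)}{P_3(0)}\Big)^{2\rho/3},
$$

and hence

$$
P_3(t)/P_3(0)\le\delta^{-5/\rho}. \tag{9}
$$

By (8), $\log P_4$ falls at most three times as fast as $\log P_3$ rises. For $j\le t$, it follows that

$$P_3(j)/P_4(j)\le\delta^{25/\rho-4-20/\rho}\le\delta .$$

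In each of the last two components we therefore have $-g_j=(1+O(\delta))P_4(j)$, with $P_4(j)\ge\delta^{-5}$. In both of them $s_j=(1+O(\delta))\bar s_j$, where

$$\bar s_j=\frac{P_4(j)^2}{(1-\rho)\sum_{i=0}^{j}\rho^{j-i}P_4(i)^2}.$$

Since $P_4$ decreases by a factor $1-o(1)$ per step,

$$1-o(1)\le\bar s_j\le(1-\rho^{j+1})^{-1}.$$

The product of these upper bounds over all $j$ is finite, and $\delta t\le\delta^{1/3}$. Unrolling (2) shows that the last two components of $u_{t-1}$ have ratio $1+o(1)$ and lie between $\delta$ and $C\delta(t+1)\le C\delta^{1/3}$. As $a_t^2=s_tu_{t-1}$, this proves (7) at time $t$.

By (7)–(9), every $t<\min\{\tau,\delta^{-2/3}\}$ is $O(\delta^{-1/2}\log(1/\delta))$. This forces $\tau\le\delta^{-2/3}$. Now put

$$S=\sqrt{U_{\tau-1}/(1-\rho)}\ge1/\delta,\qquad \alpha=\sqrt{1-\rho}/4,\qquad \lambda=\sqrt{1+\rho}.$$

The first component of the gradient is increasing, so $s_{\tau-1}\ge1/2$ in that component. Also $U_{\tau-2}\ge U_{\tau-1}/2$ by (3). Hence $b_{\tau-1}\ge2\alpha S$.

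*Step 2: restoring the first two points.* Choose

$$
\log P_1(0)=\alpha S-\sum_{j<\tau}b_j,\qquad \log P_2(0)=\log P_1(0)-\frac{6S}{\lambda+1}.
$$

Along the auxiliary run, both logarithms increase by $b_j$ at step $j$. So both weights are at most $e^{-\alpha S}\le e^{-\alpha/\delta}$ before time $\tau$. In particular, $\eta\mathcal L(\theta_0)\le2\delta^{-25/\rho}$.

We compare the true and auxiliary runs through the state

$$\big(\log P_1(t),\dots,\log P_4(t),\,u_{t-1},\,v_{t-1}\big).$$

Along the auxiliary run up to time $\tau$, the weights $P_3,P_4$ and all components of $u,v$ lie in $[\delta,\delta^{-C}]$. On the ball of radius $\delta/2$ about each auxiliary state with $t<\tau$, the auxiliary update is therefore $\delta^{-C}$-Lipschitz. On the same ball, the true update differs from it by at most $\delta^{-C}e^{-\alpha/\delta}$.

By induction, for $t\le\tau$ the two states differ by at most

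$$\tau\,\delta^{-C\tau}e^{-\alpha/\delta}\le\delta^2,$$

since $\tau\log(1/\delta)=o(1/\delta)$.

*Step 3: geometric oscillation.* Put $S_j=S\lambda^j$, and fix a sufficiently small constant $\xi>0$. We claim that in the true run, for every $j\ge0$, the first two components of $a_{\tau+j}$ equal $(-1)^jS_j\,(-1,1)$ up to relative error $\xi$.

Suppose that this holds before index $j$. Summing the steps shows that for $i\le j$,

$$
\log P_{1,2}(\tau+i)=\alpha S-\frac{3S}{\lambda+1}\pm(-1)^i\frac{3S_i}{\lambda+1}+O(\xi S_i),
$$

with the upper sign for $P_1$. The larger of the two main terms is

$$M_i=\alpha S+\frac{3(S_i-S)}{\lambda+1}\ge\alpha S_i .$$

It exceeds the smaller one by at least $cS_i$. When $i\ge1$, it also exceeds $M_{i-1}$ by at least $cS_i$.

The last two components of $u_{\tau-1}$ are at most 1. By (3), the steps in these components at time $\tau+i$ are $O(\lambda^i)$. So $\log P_3(\tau+i)$ and $\log P_4(\tau+i)$ are at most

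$$C\big(\log(1/\delta)+\lambda^i+\delta^2S_i\big)=o(S_i).$$

Likewise, $v_{\tau-1}\le e^{o(S)}$.

For small $\xi$, the first two components of $g_{\tau+i}$ are thus dominated by $x_1$ when $i$ is even and by $x_2$ when $i$ is odd. They have the claimed signs, and satisfy $v_{\tau+i-1}\le e^{-cS_i}g_{\tau+i}^2$. In these components, (2) gives

$$
s_{\tau+i}=\frac{1-O(e^{-cS_i})}{1-\rho},\qquad
u_{\tau+i}=\big(1+\rho-O(e^{-cS_i})\big)u_{\tau+i-1}+(1-\rho)\delta .
$$

Since $\sum_ie^{-cS_i}=o(1)$ and $\delta=o(U_{\tau-1})$, we obtain $u_{\tau+j-1}=(1+o(1))\lambda^{2j}U_{\tau-1}$, uniformly in $j$. Hence $|a_{\tau+j}|=(1+o(1))S_j$ in both components, which completes the induction.

Finally,

$$\log\big(\eta\mathcal L(\theta_{\tau+j})\big)\ge M_j-O(\xi S_j)\ge\alpha S\lambda^j/2\to\infty. \qquad\square$$
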